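# Almost-Global Synchronization of Observer-Synchronized Inverters on Strong Passive Networks Under Grid-Forming/Grid-Following Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-synchronized (OBS) control lets an inverter move between grid-forming (GFM) and grid-following (GFL) operation without changing its controller states. Almost-global convergence has been proved for a reduced model of one GFM inverter on an infinite bus. This paper treats any number of OBS inverters, with common per-unit gains and no current limits, on an islanded linear passive network whose electromagnetic dynamics are retained. The voltage correction is extended by a reactive-power term, which provides $q$–$V$ droop, and by a low-voltage clamp. Suppose that the set-points solve the power flow and that an explicit certificate holds, which requires the network to be strong relative to the droop. Then, for every prescribed switching signal that keeps a given share of capacity in GFM mode, almost every trajectory converges exponentially to that power flow. No dwell time, uniform $R/X$ ratio, or network damping is assumed. The threshold in the certificate cannot be raised. The result is robust to small set-point errors. For fixed modes, it also covers any off-nominal synchronous solution that satisfies the certificate.

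## I. Introduction

An islanded inverter-based system contains units that form the voltage and units that follow it. Each unit may change roles as its energy source, headroom, or supervisory command changes. A stability guarantee for such a system should allow for these changes, for large disturbances, and for network resonances.

OBS control [1], [2] suits this setting because both modes share one observer and differ only in the voltage correction. Chen *et al.* [1] derive its intrinsic inertia and droop, and give sufficient conditions for almost-global convergence of a planar single-inverter model. They leave three questions open: several inverters, fast network dynamics, and $q$–$V$ droop. Their analysis also keeps the mode fixed. Recent work on mode changes designs smooth transitions [3] or studies how a switching GFM converter affects a GFL converter [4].

The closest multi-inverter results concern dispatchable virtual oscillator control (dVOC). Almost-global stability is known for phasor networks [5], for dynamic lines [6], and with filters and inner loops [7]. The theorem in [6] assumes lossy RL lines with one $R/X$ ratio, set-points that solve the power flow, and a gain bound that shrinks as admittances grow. In these results every unit is permanently grid-forming. Passivity gives large-signal conditions for grid-connected dVOC [8], and small-signal certificates allow heterogeneous devices [9]. To our knowledge, no almost-global theorem is available for an islanded network whose units switch between GFM and GFL operation.

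The planar methods of [1] do not extend to this problem. We instead split the closed loop exactly into one complex amplitude and a stable linear remainder, and construct a Lyapunov function common to all modes. Several ingredients come from earlier work. Complex-linear current feedback and the separation of synchronization from amplitude regulation are taken from dVOC [5], [6]. Small-gain synchronization over linear circuits appears in [10]. Averaged dynamics under strong coupling and rank-one network approximations appear in [11] and [12].

The contributions are as follows.

1. For the extended correction without current limits, one certificate gives almost-global convergence on a linear passive network of any order (Theorem 1).
2. When the set-points solve the power flow, the certificate is explicit in the minimum GFM share and allows arbitrarily fast, asynchronous switching (Corollary 1).
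3. Its threshold is optimal: arbitrarily slightly above it, total voltage collapse can be a stable equilibrium (Theorem 2).
4. The certificate is reduced to a phasor test and a bound on the observer gain. For a class of RL networks, it is reduced to a bound on algebraic connectivity with no upper limit on line admittances.

Section II gives the model. Section III proves the stability results, Section IV evaluates the certificate, and Section V concludes.

## II. Modeling of OBS Inverter Networks

Quantities are complex $dq$ variables in per unit, and dots refer to $\tau=\omega_bt$. The symbols $|\cdot|$, $\|\cdot\|$, and $\mathsf H$ denote the Euclidean norm, the induced norm, and the conjugate transpose.

### A. Review of OBS Control

The observer in [1], [2] is $\dot{\hat v}=k_o\Delta v-(k_o-j)l_o\dot i$. Put $x=\hat v-jl_oi$ and apply the command $v=x+\Delta v+z_fi$, where $z_f=r_f+jl_f$ is the filter impedance. With ideal voltage tracking,

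$$
\dot x=k_o(\Delta v-l_o\dot i),\qquad l_f\dot i=x+\Delta v-u_c, \tag{1}
$$

where $u_c$ is the voltage beyond the filter inductor. For $l_o=0$, this is the implementation in [1] without transient-current feedback. For $l_o=l_f$, the state $x$ is a low-pass estimate of $u_c$.

Write $V=|x|$, $n=x/V$, and $\hat p+j\hat q=x\bar i$. For $l_o=0$, the correction studied in [1] is

$$
\Delta v=n\,[k_p(p_r-\hat p)+(1-jk_v)(v_r-V)]. \tag{2}
$$

### B. Extended Voltage Correction and Operating Modes

Let $\phi(r)=\min\{1/r-1,\,1\}$, with $\phi(0)=1$. For unit $k=1,\dots,N$, define $\phi_k=\phi(|x_k|/v_{r,k})$ and $S_k=(p_{r,k}-jq_{r,k})/v_{r,k}^2$. We use

$$
\Delta v_k=k_p\big[(1+\phi_k)^2S_kx_k-i_k\big]+\theta_k(1-jk_v)\phi_kx_k, \tag{3}
$$

where $\theta_k\in[0,1]$ selects the mode. Below half the reference voltage, (3) is linear. For $V\ge v_r/2$, it reads

$$
\Delta v=n\Big\{\frac{k_p}{V}\big[(p_r-\hat p)-j(q_r-\hat q)\big]+\theta(1-jk_v)(v_r-V)\Big\}.
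$$

*GFM mode* is $\theta=1$. For $\hat q=q_r$, the correction is (2) with $k_p/V$ in place of $k_p$. It therefore retains the coupling between voltage magnitude and frequency that produces the swing equation in [1]. In a steady state at nominal frequency, $\Delta v=0$ gives the $q$–$V$ droop

$$
V-v_r=-\frac{k_p}{k_vV}(\hat q-q_r).
$$

*GFL mode* is $\theta=0$. The correction is then $k_p(i_r-i)$, with the constant-power current reference $i_r=(p_r-jq_r)/\bar x$.

Fix a nonempty compact set $\mathcal M\subset[0,1]^N$. A switching signal is *admissible* if it is measurable and takes values in $\mathcal M$.

### C. Network Model

All units share the per-unit gains $k_o,k_p,k_v>0$ and $l_o\ge0$. Ratings, filters, and set-points may differ. Multiplying each unit's voltages and current by the square root of its rating preserves (1) and (3), and makes $\Re(v^{\mathsf H}i)$ the total power.

The second equation in (1) describes a lossless element. Together with any balanced linear passive network, it gives, in energy coordinates,

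$$
\dot\xi=A\xi+B(x+\Delta v),\qquad i=B^{\mathsf H}\xi,\qquad A+A^{\mathsf H}\preceq0. \tag{4}
$$

This includes capacitors, transformers, impedance loads, and lines with different $R/X$ ratios. We assume only that $B^{\mathsf H}\xi\ne0$ for every eigenvector $\xi$ of $A$ with an imaginary eigenvalue. An undamped mode that violates this condition is decoupled from all inverters and can be discarded.

The matrix $A_c=A-k_pBB^{\mathsf H}$ is Hurwitz. Indeed, $A_c\xi=z\xi$ implies $\Re z\,|\xi|^2\le-k_p|B^{\mathsf H}\xi|^2$, and $\Re z=0$ would give an excluded mode.

Define $f=x+\Delta v+k_pi$. By (3), it does not depend on the current:

$$
f_k=\big[1+k_pS_k(1+\phi_k)^2+\theta_k(1-jk_v)\phi_k\big]x_k. \tag{5}
$$

With $F=-B^{\mathsf H}(k_pI+l_oA_c)$ and $J=I-l_oB^{\mathsf H}B$, the closed loop is

$$
\dot\xi=A_c\xi+Bf,\qquad \dot x=k_o(F\xi+Jf-x). \tag{6}
$$

The right-hand side is globally Lipschitz, uniformly in $\theta$. The network enters through the stable transfer matrix

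$$
T(s)=J+F(sI-A_c)^{-1}B=I-(k_p+l_os)B^{\mathsf H}(sI-A_c)^{-1}B.
$$

### D. Synchronous Solutions

A *target* is a solution $e^{j\Omega\tau}(x^\star,\xi^\star)$ of (6), for some constant $\theta\in\mathcal M$, with two properties. First, $|x_k^\star|>v_{r,k}/2$ for every $k$. Second, each product $\theta_k\phi_k^\star$ is constant over $\mathcal M$. A target is then a solution for every admissible signal. There are two main cases.

- **Case A (switching).** The set-points solve the power flow: $|x_k^\star|=v_{r,k}$, $A\xi^\star+Bx^\star=0$, and $(B^{\mathsf H}\xi^\star)_k=S_kx_k^\star$. Here $\Omega=0$, $\phi_k^\star=0$, and $\mathcal M$ is arbitrary.
- **Case B (fixed modes).** The set $\mathcal M$ is one point. The set-points are arbitrary, and $\Omega$ need not vanish.

Choose the base so that $|x^\star|=1$, and put $P=x^\star x^{\star\mathsf H}$. Let $E$ be the diagonal matrix of the brackets in (5), evaluated at the target.

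From now on, the frame rotates with the target. This replaces $A_c$ by $A_\Omega=A_c-j\Omega I$ and the last $x$ in (6) by $\nu x$, where $\nu=1+j\Omega/k_o$. Thus

$$
A_\Omega\xi^\star+BEx^\star=0,\qquad F\xi^\star+JEx^\star=\nu x^\star. \tag{7}
$$

Write $T_\Omega(s)=T(s+j\Omega)$ and $\mathcal T=\{e^{j\psi}(x^\star,\xi^\star):\psi\in\mathbb R\}$. The origin is always an equilibrium, so convergence to $\mathcal T$ can be at most almost global.

## III. Nonlinear Stability Analysis

Let $g_k(x_k)=\phi(|x_k|/|x_k^\star|)\,x_k$. Let $\mathcal G$ be the compact set of diagonal matrices with entries

$$
\Gamma_k=\kappa_k\big[\theta_k(1-jk_v)+t_kk_pS_k\big],
$$

where $\theta\in\mathcal M$ and the real numbers $\kappa_k,t_k$ satisfy $|\kappa_k-1|\le|\phi_k^\star|$ and $|t_k-2-\phi_k^\star|\le1$.

**Lemma 1 (Gain representation).** *The map $g$ is 1-Lipschitz. For every $x$ and every $\theta\in\mathcal M$, there is $\Gamma\in\mathcal G$ with $f=Ex+\Gamma g(x)$.*

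*Proof.* The radial derivative of $g_k$ is $\pm1$, and its tangential derivative is $\phi\in(-1,1]$. This proves the first claim. By (5),

$$
f_k-E_kx_k=(\phi_k-\phi_k^\star)\big[\theta_k(1-jk_v)+(2+\phi_k+\phi_k^\star)k_pS_k\big]x_k.
$$

Take $t_k=2+\phi_k+\phi_k^\star$. With $r=|x_k|/v_{r,k}$ and $r^\star=|x_k^\star|/v_{r,k}$, write $\phi_k-\phi_k^\star=\kappa_k\phi(r/r^\star)$. Then $\kappa_k=1+\phi_k^\star$ for $r\ge\max\{1,r^\star\}/2$, and $\kappa_k=1-\phi_k^\star$ for $r\le\min\{1,r^\star\}/2$. Between these ranges, one of $\phi_k$ and $\phi(r/r^\star)$ is constant, so $\kappa_k$ is monotone. ∎

Fix a complex number $\varrho\ne0$. The natural choice is $\varrho=\nu/(x^{\star\mathsf H}Ex^\star)$. Define the stable transfer matrix

$$
H(s)=\frac{k_o}{s+k_o\nu}\Big[T_\Omega(s)-\varrho P+k_o\varrho\,\frac{T_\Omega(s)-T_\Omega(0)}{s}\,EP\Big] \tag{8}
$$

and its gain $\epsilon=\sup_\omega\|H(j\omega)\|$. This gain measures how far the network is from a single common bus.

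**Lemma 2 (Exact decomposition).** *Along a trajectory, let the scalar $y$ solve*

$$
\dot y=k_o\varrho\,x^{\star\mathsf H}\eta,\qquad \eta=f-yEx^\star, \tag{9}
$$

*from any initial value. Put $w=x-yx^\star$, $\zeta=\xi-y\xi^\star$, and $\chi=(w,\zeta)$. Then $\chi$ is the state of a time-invariant Hurwitz system with input $\eta$. Its transfer matrix from $\eta$ to $w$ is $H$.*

*Proof.* By (7), the terms proportional to $y$ cancel, leaving

$$
\dot\zeta=A_\Omega\zeta+(B-k_o\varrho\,\xi^\star x^{\star\mathsf H})\eta,\qquad
\dot w=k_o\big[F\zeta-\nu w+(J-\varrho P)\eta\big].
$$

The state matrix is block triangular, with Hurwitz blocks $A_\Omega$ and $-k_o\nu I$. Since $\xi^\star=-A_\Omega^{-1}BEx^\star$, the resolvent identity gives

$$
F(sI-A_\Omega)^{-1}\xi^\star=-\frac{T_\Omega(s)-T_\Omega(0)}{s}\,Ex^\star.
$$

Substitution yields (8). ∎

For $\Gamma\in\mathcal G$, put $R(\Gamma)=\Re(\varrho\,x^{\star\mathsf H}\Gamma x^\star)$. This is the aggregate gain that restores the voltage magnitude. When it is positive on $\mathcal G$, define

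$$
L=\|E\|+\max_{\mathcal G}\|\Gamma\|,\qquad
a=\max_{\mathcal G}\frac{|\Gamma x^\star|}{\sqrt R},\qquad
b=|\varrho|\max_{\mathcal G}\frac{\|E\|+|\Gamma x^\star|}{\sqrt R},
$$

and $C=L+ab$. The **certificate** is

$$
R>0\ \text{ on }\mathcal G,\qquad \epsilon\,C<1. \tag{10}
$$

**Lemma 3 (Bounded real lemma [13]).** *Consider a Hurwitz system with state $\chi$, input $\eta$, output $w$, no feedthrough, and $H_\infty$ norm less than $\epsilon_1$. There exist a positive definite quadratic form $Q(\chi)$ and $c_0>0$ such that*

$$
\dot Q\le\epsilon_1^2|\eta|^2-|w|^2-c_0|\chi|^2.
$$

For the amplitude, define $\gamma=\phi(|y|)\,y$ and

$$
\Psi(y)=\begin{cases}\tfrac14-\tfrac12|y|^2,&|y|\le\tfrac12,\\[2pt] \tfrac12(|y|-1)^2,&|y|\ge\tfrac12.\end{cases}
$$

This function is $C^1$, with $\dot\Psi=-\Re(\bar\gamma\dot y)$ and $\Psi\ge(|y|-1)^2/4$. Put $Z^2=|\chi|^2+|\gamma|^2$.

**Lemma 4 (Common Lyapunov function).** *Under (10), there exist a positive definite quadratic form $Q$ and $c_1>0$ such that*

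$$
\mathcal U=\frac{2a}{k_obC}\,\Psi(y)+Q(\chi)
$$

*satisfies $\dot{\mathcal U}\le-c_1Z^2$ for every $\theta\in\mathcal M$.*

*Proof.* Note that $g(yx^\star)=\gamma x^\star$. Lemma 1 therefore gives

$$
\eta=\gamma\,\Gamma x^\star+Ew+\Gamma h,\qquad h=g(x)-g(yx^\star),\qquad |h|\le|w|.
$$

Let $m=\sqrt{R(\Gamma)}\,|\gamma|$. Then $|\eta|\le am+L|w|$, and the Cauchy–Schwarz inequality gives

$$
|\eta|^2\le C\Big(L|w|^2+\frac ab\,m^2\Big). \tag{11}
$$

Since $\Gamma$ is diagonal, $|x^{\star\mathsf H}\Gamma h|\le|\Gamma x^\star||w|$. Hence (9) gives

$$
\frac{2}{k_o}\dot\Psi\le-2m^2+2bm|w|\le-m^2+b^2|w|^2. \tag{12}
$$

Choose $\epsilon_1\in(\epsilon,1/C)$ and apply Lemma 3 to the system of Lemma 2. Using (11), $(\epsilon_1C)^2<1$, and $1-L/C=ab/C$, we obtain

$$
\dot Q\le\frac{a}{bC}\big[(\epsilon_1C)^2m^2-b^2|w|^2\big]-c_0|\chi|^2.
$$

Adding $a/(bC)$ times (12) yields

$$
\dot{\mathcal U}\le-\frac{a}{bC}\big[1-(\epsilon_1C)^2\big]m^2-c_0|\chi|^2.
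$$

The claim follows because $R$ has a positive minimum on $\mathcal G$. ∎

The function $\mathcal U$ does not depend on the modes, so it does not jump when they change.

**Theorem 1 (Almost-global convergence).** *Consider (1), (3), and (4) under the assumptions of Section II, with a target that satisfies (10).*

1. *The set $\mathcal T$ is Lyapunov stable, uniformly over admissible signals. Every trajectory converges either to the origin or, exponentially, to one point of $\mathcal T$. This includes admissible signals generated by feedback.*
2. *For each prescribed admissible signal, the initial states attracted by the origin form a set of Lebesgue measure zero.*
3. *There exist $\mu_0,K>0$ with the following property. Replace each $S_k$ by a prescribed measurable $S_k(\tau)$ with $|S_k(\tau)-S_k|\le\mu\le\mu_0$. Then, for each prescribed admissible signal, almost every trajectory satisfies*
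$$
\limsup_{\tau\to\infty}\operatorname{dist}\big((x,\xi),\mathcal T\big)\le K\mu.
$$

*Proof.* *Part 1.* We have $(x,\xi)=y(x^\star,\xi^\star)+\chi$, so the distance to $\mathcal T$ is at most a constant times $\sqrt{\mathcal U}$. For an initial state near $\mathcal T$, choose $y(0)$ on the unit circle so that $\chi(0)$ is small. Stability follows from Lemma 4.

For any initial state, $\mathcal U$ is proper and nonincreasing. Thus $(y,\chi)$ and its derivative are bounded, and $Z^2$ is integrable and uniformly continuous. It follows that $Z\to0$. By continuity, either $y\to0$ or $|y|\to1$.

In the first case, the state tends to the origin. In the second, eventually $|y|\ge1/2$. There $|\gamma|^2=2\Psi$, so $\mathcal U\le c_3Z^2$ for a constant $c_3$. Then $\mathcal U$, $\eta$, and $\dot y$ decay exponentially, and $y$ converges exponentially to a point of the unit circle.

*Part 2.* Near the origin, (5) is linear in $x$, so (6) coincides with a linear time-varying system. For each integer $\ell\ge0$, let $\mathcal S_\ell$ be the subspace of states at time $\ell$ whose solutions under this linear system tend to zero.

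This subspace is proper. Otherwise the fundamental matrix would be bounded on $[\ell,\infty)$. Every sufficiently small state at time $\ell$ would then remain in the linear region and tend to zero. However, a start with $\chi=0$ and small $y\ne0$ has $\mathcal U<\mathcal U(0,0)$. By Lemma 4 and Part 1, that trajectory converges to $\mathcal T$.

A trajectory that tends to the origin eventually stays in the linear region. It therefore lies in $\mathcal S_\ell$ at some integer time $\ell$. The flow from time $\ell$ back to time $0$ is Lipschitz and preserves null sets. The exceptional set is thus contained in a countable union of null sets.

*Part 3.* The case $\mu=0$ is covered above, so let $\mu>0$. The set-point error adds to $f$, and hence to $\eta$, a term of norm at most $4k_p\mu|x|$. The gradient of $\mathcal U$ is bounded by a constant times $Z$. Moreover, $|x|\le|y|+|\chi|$, with $|y|=|\gamma|$ for $|y|\le1/2$ and $|y|\le1+|\gamma|$ otherwise. Consequently, for a constant $c_2>0$,

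$$
\dot{\mathcal U}\le-c_1Z^2+c_2\mu Z\big(Z+\mathbf 1_{\{|y|>1/2\}}\big).
$$

Take $\mu_0\le c_1/(4c_2)$. Then $\dot{\mathcal U}\le-c_1Z^2/2$ unless both $|y|>1/2$ and $Z<4c_2\mu/c_1$. In that remaining case, $\mathcal U\le c_3Z^2<c_4\mu^2$ for a constant $c_4$.

The set $\mathcal B=\{\mathcal U\le c_4\mu^2\}$ is therefore positively invariant. Its states lie within $K\mu$ of $\mathcal T$ for a constant $K$. By the argument of Part 1, a trajectory that never enters $\mathcal B$ tends to the origin.

Reduce $\mu_0$ so that $c_4\mu_0^2<\mathcal U(0,0)$ and $K\mu_0<\operatorname{dist}(0,\mathcal T)$. A start with $\chi=0$ and small $y\neq0$ then enters $\mathcal B$ and does not tend to the origin. The perturbed system is still globally Lipschitz and linear near the origin, so the proof of Part 2 applies. ∎

In Case B, Part 1 also shows that a certified target is the only nonzero synchronous solution, up to rotation.

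For Case A, take $\varrho=1/(x^{\star\mathsf H}Ex^\star)$. Define the *GFM share* $\bar\theta=\sum_k|x_k^\star|^2\theta_k$. For equal per-unit voltage references, this is the fraction of installed capacity in GFM mode. Put

$$
c=\sqrt{1+k_v^2},\qquad \bar s=k_p\max_k|S_k|,\qquad r_v=\Re\big[\varrho(1-jk_v)\big],
$$

$$
d=3k_p\sum_k|x_k^\star|^2\max\{0,-\Re(\varrho S_k)\}.
$$

**Corollary 1 (Switching without dwell time).** *Suppose that the set-points solve the power flow. Let $\sigma\in(0,1]$ satisfy $r_v\sigma>d$, and suppose that $\epsilon\,C_\sigma<1$, where*

$$
C_\sigma=1+c+4\bar s+\frac{(c\sqrt\sigma+3\bar s)(1+c\sqrt\sigma+4\bar s)}{r_v\sigma-d}. \tag{13}
$$

*Then Theorem 1 holds for all measurable switching signals with $\bar\theta(\tau)\ge\sigma$.*

*Proof.* Here $E=I+k_p\operatorname{diag}(S_k)$, so $\|E\|\le1+\bar s$. Passivity gives $\Re(x^{\star\mathsf H}B^{\mathsf H}\xi^\star)\ge0$, and hence $|\varrho|\le1$. Since $\kappa_k=1$, $t_k\in[1,3]$, and $\theta_k^2\le\theta_k$,

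$$
\|\Gamma\|\le c+3\bar s,\qquad |\Gamma x^\star|\le c\sqrt{\bar\theta}+3\bar s,\qquad R\ge r_v\bar\theta-d.
$$

The resulting bounds on the quotients defining $a$ and $b$ are nonincreasing in $\bar\theta$. Evaluating them at $\bar\theta=\sigma$ gives $C\le C_\sigma$. ∎

No particular unit has to remain grid-forming. At zero dispatch, (13) becomes

$$
C_\sigma=1+c+c^2+c/\sqrt\sigma.
$$

The next result shows that the threshold cannot be raised.

**Theorem 2 (Optimality of the threshold).** *For every $\vartheta>0$, there is a two-inverter system in Case A with $r_v\sigma>d$ and $\epsilon C_\sigma<1+\vartheta$ whose origin is exponentially stable under a constant signal with $\bar\theta=\sigma$.*

*Proof.* Take zero dispatch, ratings $\sigma$ and $1-\sigma$, equal per-unit voltage references and filter inductances, and $l_o=l_f$. Connect the two filter inductors by a resistor. Then $x^\star=(\sqrt\sigma,\sqrt{1-\sigma})$, $E=I$, $\varrho=r_v=1$, and $d=0$. The resistor has admittance matrix $\lambda(I-P)$ for some $\lambda>0$, so

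$$
T(s)=P+\frac{I-P}{1+\lambda(k_p+l_fs)},\qquad \epsilon=\frac1{1+k_p\lambda}.
$$

Thus $\epsilon$ can be any number in $(0,1)$, independently of $k_o$.

Let $\theta=(1,0)$. Near the origin, $f=\operatorname{diag}(2-jk_v,1)\,x$. Since $A_c$ is Hurwitz, linear singular perturbation theory [14] shows that the origin is exponentially stable for all small $k_o$ if

$$
T(0)\operatorname{diag}(2-jk_v,1)-I
$$

is Hurwitz. With $u=\epsilon+(1-\epsilon)\sigma$, the characteristic polynomial of this matrix is

$$
z^2+\big[1-\epsilon-(1-jk_v)u\big]z-(1-jk_v)(u-\epsilon).
$$

A polynomial $z^2+(a_1+jb_1)z+a_2+jb_2$ is Hurwitz if and only if $a_1>0$ and $a_1^2a_2+a_1b_1b_2>b_2^2$. Here these conditions become

$$
1-\epsilon-u>0,\qquad k_v^2\big[\epsilon(1-u)-u^2\big]>(1-\epsilon-u)^2. \tag{14}
$$

Choose $\sigma=k_v^{-3/2}$ and $\epsilon=(1+\vartheta/2)/k_v^2$, and let $k_v\to\infty$. The two sides of the second inequality tend to $1+\vartheta/2$ and $1$, so (14) holds for large $k_v$. At the same time, $C_\sigma/k_v^2\to1$, so $\epsilon C_\sigma\to1+\vartheta/2$. ∎

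In this example, an open set of initial states collapses to zero voltage even though the desired power flow exists.

## IV. Analytical Evaluation of the Certificate

This section concerns Case A. Its numerical values are evaluations of the formulas above, and no simulations or experiments are reported.

### A. General Passive Networks

Let $N\ge2$ and let $A$ be invertible. Then $Y_0=-B^{\mathsf H}A^{-1}B$ is the phasor admittance matrix beyond the filter inductors. Put $\Pi=I-P$, and let $\lambda$ be the least singular value of $\Pi Y_0\Pi$ on the range of $\Pi$. Define

$$
\beta=k_p\max\{|\Pi Y_0x^\star|,\,|\Pi Y_0^{\mathsf H}x^\star|\},\qquad
\delta=\sup_{\omega\ne0}\frac{\|T(j\omega)-T(0)\|}{|\omega|}.
$$

**Lemma 5 (Phasor test).** *If $k_p\lambda>\beta^2$, then*

$$
\epsilon\le\frac{1+\beta^2}{k_p\lambda-\beta^2}+k_o\delta\sqrt{1+(1+\bar s)^2}. \tag{15}
$$

*Moreover, for every $\omega_c>0$, the quotient defining $\delta$ is at most $2/\omega_c+l_o/k_p$ on $|\omega|\ge\omega_c$.*

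*Proof.* By (8) and $|\varrho|\le1$,

$$
\|H(j\omega)\|\le\|T(0)-\varrho P\|+k_o\delta\,\frac{|\omega|+k_o\|E\|}{\sqrt{\omega^2+k_o^2}}.
$$

The last quotient is at most $\sqrt{1+\|E\|^2}$.

Next, $T(0)=M^{-1}$ with $M=I+k_pY_0$. Partition $M$ along $x^\star$ and its orthogonal complement. The power-flow equation gives $M_{11}=1/\varrho$, and block inversion gives

$$
T(0)-\varrho P=\begin{bmatrix}-\varrho M_{12}\\ I\end{bmatrix}(M_{22}-\varrho M_{21}M_{12})^{-1}\begin{bmatrix}-\varrho M_{21}&I\end{bmatrix}.
$$

Both off-diagonal blocks have norm at most $\beta$. Since $Y_0+Y_0^{\mathsf H}\succeq0$, the least singular value of $M_{22}$ is at least $k_p\lambda$. This proves (15).

Finally, let $Y_c=B^{\mathsf H}(j\omega I-A_c)^{-1}B$ and $i=Y_cf$. Passivity gives $k_p|i|^2\le\Re(i^{\mathsf H}f)$, which is equivalent to $\|2k_pY_c-I\|\le1$. Hence

$$
\|T(j\omega)\|\le\frac{|k_p-jl_o\omega|+|k_p+jl_o\omega|}{2k_p}\le1+\frac{l_o|\omega|}{k_p},
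$$

which proves the last claim. ∎

Neither $C_\sigma$ nor $\delta$ depends on $k_o$. Suppose that $r_v\sigma>d$ and that the phasor data satisfy

$$
k_p\lambda>\beta^2+(1+\beta^2)C_\sigma.
$$

Then Corollary 1 applies for every $k_o$ below the explicit bound obtained from (15). Computing such a bound requires the network response only in a band around the fundamental frequency. Outside that band, passivity suffices, whatever the number and damping of the resonances.

### B. RL Networks

Consider identical units with $l_o=l_f$, one at each bus of a connected network without shunt capacitors. Line $\ell$ has resistance $r_\ell>0$, inductance $l_\ell\ge0$, and incidence vector $b_\ell$. Each bus has a load conductance $g_L\ge0$, and $S_k=g_L$. Let $\lambda_2$ be the algebraic connectivity of the graph with weights $1/|r_\ell+jl_\ell|$. Then

$$
\epsilon\le\max\Big\{\frac{k_ol_fg_L}{(1+k_pg_L)^2},\ \frac{\sqrt{2(1+k_o^2)}}{k_p\lambda_2}\Big\}. \tag{16}
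$$

To prove this, write

$$
Y_n(s)=g_LI+\sum_\ell\frac{b_\ell b_\ell^{\top}}{r_\ell+l_\ell(s+j)},\qquad
T=\big[I+(k_p+l_fs)Y_n\big]^{-1}.
$$

Both matrices commute with $P$. On the range of $P$, (8) reduces to $k_o[T(s)-T(0)]/s$, whose gain is the first term in (16).

At each frequency, $g_L$ and all line admittances lie in one closed quadrant. For $w$ in the range of $\Pi$, it follows that

$$
|w^{\mathsf H}Y_n(j\omega)w|\ge\frac{\lambda_2|w|^2}{\sqrt2\,(1+|\omega|)}.
$$

On that subspace, $T=Y_n^{-1}(Y_n^{-1}+k_p+l_fs)^{-1}$, and passivity gives $\|T\|\le\|Y_n^{-1}\|/k_p$. The second term in (16) follows from $k_o(1+|\omega|)\le\sqrt{1+k_o^2}\sqrt{\omega^2+k_o^2}$.

The bound depends on the lines only through $\lambda_2$. It places no upper limit on their admittances and no restriction on their $R/X$ ratios.

Table I uses $k_o=0.1$, $l_f=0.313$, and $g_L=0.7$. Its first gain pair is Setting 1 of [1], and the second has a softer droop. In every row, the first term in (16) is below $1/C_\sigma$.

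**Table I. Sufficient connectivity under switching (values rounded up)**

| $k_p$ | $k_v$ | Minimum GFM share $\sigma$ | $C_\sigma$ | Sufficient $\lambda_2$ (p.u.) |
|---|---|---|---|---|
| 0.02 | 2 | 1 | 10.9 | 775 |
| 0.02 | 2 | 0.25 | 13.6 | 961 |
| 0.02 | 2 | 0.05 | 20.4 | 1450 |
| 0.2 | 1 | 1 | 9.2 | 66 |
| 0.2 | 1 | 0.25 | 14.7 | 104 |
| 0.2 | 1 | 0.05 | 34.5 | 245 |

These values correspond to tightly interconnected units, such as those within a plant or a compact microgrid. The compensated filter impedance does not enter $\lambda_2$. For permanently grid-forming units on weak, uniform RL networks, the dVOC condition in [6] can be less restrictive.

## V. Conclusion

With a reactive-power term and a low-voltage clamp, OBS control admits an almost-global convergence theorem for islanded multi-inverter systems with full network dynamics. When the set-points solve the power flow and the certificate holds, units may exchange GFM and GFL roles at any rate, provided that the prescribed GFM share is maintained. The threshold in the certificate is optimal over the class of systems considered.

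The result requires a network that is strong relative to the droop, common per-unit gains, and ideal voltage tracking. Current limits and transient-current feedback are not modeled. The exceptional null set may depend on the switching signal. Under switching, set-point errors are covered only when they are small, while larger mismatches are covered for fixed modes when a certified synchronous solution exists. Extending the theorem to current-limited units and to weakly connected clusters remains open.
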